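# The Exact Gap of the Mean-based LP for Fully Online Matching with Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang and Yan analyze fully online matching against a linear program (LP) that uses only the mean sojourn times. We ask how much of this LP can be collected when arrivals are Poisson, the horizon is long, and every sojourn time has variance at most $\kappa$ times its squared mean. Let
$$c_\kappa=\frac{1-e^{-\kappa}}{1+\kappa-e^{-\kappa}},\qquad c_0=\frac12 .$$
For every $\kappa\ge0$, the worst-case ratio of the offline optimum to the LP is exactly $c_\kappa$. For $\kappa=0$ and every $\kappa\ge1$, an online algorithm approaches this ratio on general weighted graphs, with no prior knowledge of the sojourn distributions beyond their means and $\kappa$. At $\kappa=1$ the ratio is $(e-1)/(2e-1)\approx0.387$, twice the published guarantee of $0.192$. Some restriction on $\kappa$ is necessary: for $0<\kappa\le1/2$, online algorithms fall strictly short of $c_\kappa$. Against the offline optimum, no online algorithm beats $15/31<1/2$ at $\kappa=1$. We do not claim polynomial running time.

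**Key words:** Fully Online Matching, LP Gap, Distribution-free Bound, Competitive Ratio

## 1. Introduction

In fully online matching, all agents arrive over time, wait for a while, and leave unless the platform pairs them. Car-pooling, kidney exchange and game lobbies are standard examples. A platform can usually measure arrival rates, but it knows much less about how long agents will wait.

Li, Wang and Yan (manuscript), henceforth LWY, address this with an LP that depends on the sojourn times only through their means. They round it online and obtain a guarantee that deteriorates with the variance. In the journal version (Li et al. 2026), the guarantee is $0.192$ when each variance is at most the squared mean.

LWY also show that no algorithm collects more than $1/3$ of the LP. However, the instance in their manuscript lasts three periods, whereas their guarantees assume a horizon much longer than the sojourn times. This leaves open how far those guarantees can be improved. We study the question in the Poisson model of their Section 6.

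### 1.1. Our Contributions

All results concern Poisson arrivals, long horizons, and variances at most $\kappa$ times the squared means.

1. **The exact gap.** For every $\kappa\ge0$, there is a two-type instance on which even the offline optimum earns at most $c_\kappa$ of the LP (Theorem 2). No weighted graph is worse: if the distributions are known and sojourn times are announced on arrival, an online algorithm approaches $c_\kappa$ (Theorem 5).

2. **A matching distribution-free algorithm.** Suppose departures are unannounced and only the means and $\kappa$ are given. An online algorithm still approaches $c_\kappa$ if $\kappa\ge1$, if $\kappa=0$, or if one side of the market never waits (Theorem 1 and Corollary 2). The required horizon does not depend on the number of types, the rates or the weights. At $\kappa=1$, the limit of this LP is therefore $(e-1)/(2e-1)$, which exceeds $1/3$.

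3. **Two further limits.** For $0<\kappa\le1/2$, the online ratio with unannounced departures is strictly below $c_\kappa$ (Theorem 3). For $\kappa=1$, the competitive ratio against the offline optimum is at most $15/31$ (Theorem 4). Hence the ratio $1/2$ known for exponential sojourn times does not extend to this variance class.

### 1.2. Related Work

Collina et al. (2020) and Aouad and Sarıtaç (2022) introduced the model with exponential sojourn times. Kessel et al. (2022) studied one waiting type. They obtained the optimal competitive ratio $1/2$ and identified $1-1/(e-1)$ as the limit of the mean-based LP in that case. This is the closest earlier exact LP bound. After progress by Patel and Wajc (2024) and others, Arnosti et al. (2026) obtained the optimal competitive ratio $1/2$ on general graphs, again for exponential sojourn times.

For general distributions, the best published guarantee we know is that of Li et al. (2026). They also prove a hardness of $1/2$, and show that no positive fraction of the LP is attainable without assumptions on the distributions. Single-item problems with a random horizon appear in Hajiaghayi et al. (2007), Alijani et al. (2020) and Giambartolomei et al. (2024). The last paper uses extremal two-point laws under a variance bound.

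We borrow several tools.

- Random thinning by an LP solution comes from Collina et al. and LWY.
- Arnosti et al. combine the Mecke formula with the fact that an unmatched agent affects nobody, as we do in Lemma 2.
- Our feasibility inequalities follow the union bounds of contention resolution (Ezra et al. 2022, MacRury and Ma 2024).
- Our price equations follow fractional local ratio (Bar-Yehuda et al. 2006) and linear value approximations (Rusmevichientong et al. 2020).
- The forecast update is the gradient method of Zinkevich (2003).
- The hard instance is a classical queue with impatient customers (Baccelli and Hébuterne 1981).

Our main work is to order the possible matches so that an arbitrary weighted network does as well as this one queue.

## 2. Preliminaries

There is a finite set $V$ of types and symmetric weights $w_{xy}\ge0$, with loops allowed. Agents of type $x$ arrive during $[0,T]$ according to independent Poisson processes of rates $\lambda_x>0$. Agent $i$ arrives at time $t_i$ and is *present* during $[t_i,t_i+S_i]$. The sojourn times $S_i$ are independent, with a type-dependent law of mean $D_x$. Zero sojourn times are allowed, as in the hard instances of LWY. Let $D=\max_xD_x$.

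Two present, unmatched agents may be matched at any time in $[0,T]$. An *online algorithm* knows $T$, the rates, the weights and the means. It learns of a departure only after it happens, except in Section 6. It is *distribution-free* if its only other input is $\kappa$ and an accuracy parameter. It may react to everything it has observed.

In a *$\kappa$-instance*, the sojourn time of each type $x$ has variance at most $\kappa D_x^2$. An instance is *one-sided* if $w_{xy}>0$ implies $D_xD_y=0$. We write $L=1+\kappa$. The expected rewards of an algorithm and of the best matching in hindsight are ALG and OPT.

The agents form a Poisson process $\eta$ on $\mathcal A=V\times[0,T]\times[0,\infty)$, with a finite intensity measure $\mu$. We use the Mecke formula
$$\mathbb E\sum_{i\in\eta}g(i,\eta)=\int\mathbb E\,g(i,\eta\cup\{i\})\,\mu(di)\qquad(g\ge0)$$
and its analogue for pairs of distinct points (Last and Penrose 2017, Chapter 4).

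## 3. Linear Programming Benchmark

Per unit of time, the benchmark of LWY is
$$W=\max\Big\{\sum_{x,y}w_{xy}n_{xy}\ :\ \sum_y(n_{xy}+n_{yx})\le\lambda_x\ \ \forall x,\quad 0\le n_{xy}\le\lambda_x\lambda_yD_x\ \ \forall x,y\Big\}.$$
Put $\mathrm{LP}=TW$.

**Lemma 1 (LWY).** $\mathrm{OPT}\le\mathrm{LP}$.

*Proof.* Let $Tn_{xy}$ be the expected number of optimal matches between a type-$x$ agent and a later type-$y$ agent. Each agent is matched at most once. A type-$x$ agent sees at most $\lambda_yD_x$ arrivals of type $y$ in expectation. So $n$ is feasible. □

Let $\rho_{\rm off}(\kappa)$ be the infimum of $\liminf_{T\to\infty}\mathrm{OPT}/\mathrm{LP}$ over $\kappa$-instances with $W>0$. Define $\rho_{\rm on}(\kappa)$ likewise, using the best online algorithm that knows the distributions.

Fix an optimal solution with $n_{xy}=0$ whenever $w_{xy}=0$, and set
$$\theta_{xy}=\frac{n_{xy}+n_{yx}}{\lambda_x\lambda_y(D_x+D_y)}\in[0,1],\qquad 0/0=0 .$$
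Replacing $n_{xy}$ by $\theta_{xy}\lambda_x\lambda_yD_x$ preserves every sum $n_{xy}+n_{yx}$. We therefore assume $n_{xy}=\theta_{xy}\lambda_x\lambda_yD_x$. Define
$$\alpha_x=\sum_y\frac{n_{yx}}{\lambda_x},\qquad \beta_x=\sum_y\frac{n_{xy}}{\lambda_x},\qquad W_x=\sum_yw_{xy}n_{xy}.$$
Then $\alpha_x+\beta_x\le1$. In a one-sided instance, $\alpha_x=0$ whenever $D_x>0$.

## 4. Approximation Algorithms

Fix $\varepsilon\in(0,c_\kappa)$ and put
$$c=c_\kappa-\varepsilon,\qquad \ell=2L/\varepsilon .$$
We first analyze greedy matching along a prescribed order, then choose the order, and finally remove the need to know the distributions.

### 4.1. Greedy Matching Along a Schedule

A *schedule* consists of three measurable objects:

- a set of unordered pairs of points of $\mathcal A$, called *candidates*;
- a meeting time $\tau(f)\in[0,T]$ for each candidate $f$, at which both agents are present;
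- a linear order $\prec$ on the candidates, along which $\tau$ is nondecreasing.

We require each set $\{\tau=t\}$ to be $\mu^2$-null. When we specify an order, remaining ties are broken by a fixed Borel order. Functions on candidates are extended by zero to other pairs.

Suppose some candidates are declared *accepted*. The *greedy rule* examines the accepted pairs of actual agents in the order $\prec$. For a pair of types $x,y$, it tosses an independent coin with heads probability $\theta_{xy}$. It matches the pair if the coin shows heads and both agents are unmatched.

For an accepted $f$, insert its two agents into $\eta$, and let $\sigma(f)$ be the probability that both are unmatched when $f$ is examined. Put $\sigma=0$ elsewhere. Writing $\theta_{ij}$ for the value at the types of $i$ and $j$, define
$$\langle g,h\rangle=\frac12\iint\theta_{ij}\,g(ij)h(ij)\,\mu(di)\mu(dj),$$
$$Kg(ij)=\int_{ik\prec ij}\theta_{ik}\,g(ik)\,\mu(dk)+\int_{jk\prec ij}\theta_{jk}\,g(jk)\,\mu(dk).$$

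**Lemma 2.** *The greedy rule earns $\langle\sigma,w\rangle$ in expectation. Moreover, $\sigma+K\sigma\ge1$ at every accepted candidate.*

*Proof.* The first claim is the Mecke formula for pairs.

For the second, insert $i$ and $j$, and suppose one of them is matched before $ij$ is examined. Consider the first such match, say $ik$. Up to that step $j$ is unmatched, so deleting $j$ changes no match. Thus $ik$ is also matched in the run where only $i$ is inserted.

By the Mecke formula, the probability that this latter run matches $i$ through a candidate preceding $ij$ is the first integral in $K\sigma(ij)$. The same argument applies to $j$. A union bound gives $1-\sigma(ij)\le K\sigma(ij)$. □

We will accept a candidate when its weight exceeds a price for the later candidates that it blocks. The next lemma shows that such prices exist. It uses only the finiteness of $\mu$, the order, and the null-set condition on $\tau$.

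**Lemma 3.** *Let $R$ be an integral operator such that, for $g\ge0$,*
$$0\le Rg(ij)\le\int_{ik\succ ij}g(ik)\,\mu(dk)+\int_{jk\succ ij}g(jk)\,\mu(dk).$$
*Then some bounded measurable $z\ge0$ satisfies $z=(w-Rz)^+$ almost everywhere.*

*Proof.* The map $z\mapsto(w-Rz)^+$ reverses order. Starting from $0$, its even iterates increase to a limit $z_-$ and its odd iterates decrease to a limit $z_+\ge z_-$. These satisfy $z_\pm=(w-Rz_\mp)^+$. Hence $d=z_+-z_-$ is bounded and $0\le d\le Rd$. It suffices to show that $d=0$ almost everywhere.

Let $\Lambda=\mu(\mathcal A)$. Partition time into finitely many intervals so that, for each interval, the set $P$ of ordered pairs meeting in it has $\mu^2(P)<e^{-2\Lambda}$. We argue backwards through the intervals. Suppose $d$ vanishes almost everywhere on all later ones, and put
$$u(i)=\int\mathbf 1_P(i,k)\,d(ik)\,\mu(dk).$$
For almost every $(i,j)\in P$,
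$$d(ij)\le u(j)+\int_{ik\succ ij}\mathbf 1_P(i,k)\,d(ik)\,\mu(dk).$$
Iterate this inequality with $i$ fixed, and integrate over $j$. By symmetry, the $n$-tuples of partners of $i$ that are in increasing order have measure at most $\Lambda^n/n!$. Therefore
$$u(i)\le e^\Lambda\int\mathbf 1_P(i,k)\,u(k)\,\mu(dk).$$
Cauchy–Schwarz gives $\|u\|_2\le e^\Lambda\mu^2(P)^{1/2}\|u\|_2$, so $u=0$ almost everywhere. □

### 4.2. Ranking Agents by Age

Let $\mathcal G$ be the set of nonincreasing functions $G:(0,\infty)\to[0,1]$, taken left-continuous, with
$$\int_0^\infty G(a)\,da=1,\qquad\int_0^\infty2aG(a)\,da\le L.$$
If $D_x>0$, the normalized survival function $F_x(a)=\Pr[S\ge aD_x]$ of type $x$ belongs to $\mathcal G$.

The set $\mathcal G$ is convex. It is closed in $L^2$, by Fatou's lemma and the uniform tail bound $\int_a^\infty G\le L/(2a)$. Its diameter is at most $\sqrt2$, because $\|G-G'\|_2^2\le\|G-G'\|_1\le2$.

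**Lemma 4.** *Let $G\in\mathcal G$ and $\alpha\in[0,1]$, and assume $\alpha=0$ or $\kappa\ge1$. Put*
$$H(a)=\int_0^aG,\qquad s(a)=\big(1-(1+\alpha)c\big)e^{H(a)-(1-\alpha)a},\qquad r(a)=\frac1c\int_0^aGs .$$
*There is $a^*\le\ell$ with $r(a^*)=1$ and $G(a^*)>0$. In particular, $r$ is an increasing bi-Lipschitz map from $[0,a^*]$ onto $[0,1]$. Moreover,*
$$s(a)+(1-\alpha)\int_0^as+\alpha c+c\big(1-r(a)\big)=1.\tag{1}$$

*Proof.* Since $c<1/2$, we have $0<s\le e$. Identity (1) holds at $a=0$, and its left side has derivative zero almost everywhere.

Let $J=\int_0^\infty G(a)e^{H(a)-(1-\alpha)a}\,da$. The main step is the inequality
$$1+\alpha+1/J\le1/c_\kappa.\tag{2}$$
Given (2), we have $\int_0^\infty Gs\ge(1-(1+\alpha)c_\kappa)J\ge c+\varepsilon$. Also $\int_\ell^\infty Gs\le eL/(2\ell)<\varepsilon$. So $r(\ell)>1$, and $r$ reaches $1$ at some $a^*<\ell$. Since $r$ increases further after $a^*$, we have $G(a^*)>0$.

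To prove (2), put $\gamma=(1-\alpha)L$ and $h(u)=(1-\alpha)H^{-1}(u)$ for $0\le u<1$. The function $h$ is nonnegative and convex, with $h(0)=0$. The substitution $u=H(a)$ gives
$$\int_0^1h\le\frac\gamma2,\qquad J=\int_0^1e^{u-h(u)}\,du .$$

Let $\phi(t)=t/(e^t-1)=(t/2)\coth(t/2)-t/2$. This function is convex, with $\phi(0)=1$ and $\phi'(0)=-1/2$. We have $1/c_\kappa=1+\phi(-\kappa)$, so $1/c_\kappa$ has slope at least $1/2$ in $\kappa$. For $\kappa\ge1$ it follows that
$$\frac1{c_\kappa}\ge\frac1{c_1}+\frac{\kappa-1}2\ge2+\frac1{e-1}+\Big(\frac12-\frac1L\Big).\tag{3}$$

*Case $\gamma\ge1$.* The convex function $g(u)=h(u)-\gamma u$ vanishes at $0$ and has nonpositive integral. For some $u_0\in[0,1]$, it is nonpositive before $u_0$ and nonnegative after it. The weight $\omega(u)=e^{(1-\gamma)u}$ is nonincreasing, so $\int\omega g\le\omega(u_0)\int g\le0$. Thus
$$J=\int_0^1\omega e^{-g}\ge\int_0^1\omega(1-g)\ge\int_0^1\omega=\frac1{\phi(1-\gamma)}.$$
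The left side of (2) is therefore at most $2-\gamma/L+\phi(1-\gamma)$. At $\gamma=L$ this equals $1/c_\kappa$, which settles $\alpha=0$. If $\kappa\ge1$, its value $3-1/L$ at $\gamma=1$ is at most $1/c_\kappa$ by (3). Convexity covers all $\gamma\in[1,L]$.

*Case $\gamma<1$.* Here $\alpha>0$, so $\kappa\ge1$. By (3), it suffices to show
$$1/J\le1/(e-1)+\gamma/2.\tag{4}$$
Apply Jensen's inequality first with the density $e^u/(e-1)\le1.6$, and then with the uniform density. This gives
$$1/J\le e^{0.8\gamma}/(e-1)\qquad\text{and}\qquad1/J\le e^{(\gamma-1)/2}.$$
Both bounds are convex in $\gamma$. The first implies (4) at $\gamma=0$, and the second implies it at $\gamma=1$. At $\gamma=1/6$, both are below $0.6651$, while the right side of (4) exceeds $0.6653$. So the first bound proves (4) on $[0,1/6]$, and the second proves it on $[1/6,1]$. □

### 4.3. The Distribution-free Algorithm

Assume that $\kappa\ge1$ or that the instance is one-sided. Split the horizon into $N=\lceil2\ell/\varepsilon^2\rceil$ blocks of length $B=T/N$. Each block is treated as a separate market with time interval $[0,B]$.

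In each block, the algorithm holds a *forecast* $G_x\in\mathcal G$ for every type with $D_x>0$. Lemma 4, applied to $(G_x,\alpha_x)$, gives $s_x$, $r_x$ and $a_x^*$.

**Schedule.** Call the earlier agent of a pair the *host* and the later one the *guest*. A pair with a host of type $x$ is a candidate if the guest arrives while the host is present and has age $aD_x$, where $D_x>0$ and $0<a\le a_x^*$. The meeting time is the guest's arrival. A guest examines its hosts in decreasing order of $r_x(a)$.

The *label* of the pair is $f=(x,y,t,a)$, where $y$ is the guest's type and $t$ is the host's arrival time. Thus $\tau=t+aD_x\le B$. The label is known when the pair meets. Functions of labels are zero outside the range just described.

**Prices.** For a function $z$ of labels, define the host's and the guest's prices by
$$p(f)=\sum_v\frac{n_{xv}}{\lambda_x}\int_a^\infty\frac{G_x(b)}{G_x(a)}\,z(x,v,t,b)\,db,$$
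$$\bar p(f)=\sum_v\frac{n_{yv}}{\lambda_y}\int G_y(b)\,z(y,v,\tau,b)\,db+\sum_v\frac{n_{vy}}{\lambda_y}\int_{r_v(b)<r_x(a)}G_v(b)\,z(v,y,\tau-bD_v,b)\,db .$$
Terms with a zero coefficient are omitted.

These are integrals over later pairs that share an agent with $f$. Their kernels are at most $1$ with respect to the arrival intensity on $V\times[0,B]$. Lemma 3, applied on that space, gives $z\ge0$ with
$$z=(w-p-\bar p)^+\quad\text{almost everywhere}.\tag{5}$$
We accept the candidates with $z>0$.

**Feedback.** After the block, imagine inserting the two agents of an accepted label $f$. Consider the accepted candidates preceding $f$ that join an inserted agent to a real agent who was unmatched at that step of the real run. Let $\hat\sigma(f)$ be the product of $1-\theta$ over these candidates. Put $\hat\sigma=0$ on other labels.

The inserted agents both remain unmatched until $f$ exactly when all those coins show tails. Hence $\mathbb E\hat\sigma=\sigma$. The observed run determines $\hat\sigma$. Define
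$$\xi_x(a)=\frac1{BW_x}\sum_yn_{xy}\int\big[\hat\sigma\cdot(z+p)\big](x,y,t,a)\,dt,\tag{6}$$
with $\xi_x=0$ if $W_x=0$. By (5), $z+p\le w$ on accepted labels. So $0\le\xi_x\le1$ almost everywhere, and $\xi_x$ vanishes beyond $\ell$.

**Algorithm 1.**

1. Solve the LP, and set $G_x=\mathbf 1_{(0,1]}$ for each type with $D_x>0$.
2. In each block, compute the schedule and $z$ from the current forecasts. Run the greedy rule, accepting the candidates with $z>0$.
3. After each block, replace $G_x$ by the $L^2$ projection of $G_x-\zeta\xi_x$ onto $\mathcal G$, where $\zeta=\sqrt{2/(\ell N)}$.

### 4.4. Analysis

The forecasts need not converge to the true distributions. It is enough that the cost of a wrong forecast has an observable linear bound.

**Lemma 5.** *Conditional on the earlier blocks, the expected reward of a block is at least*
$$cW(B-\ell D)-B\sum_xW_x\,\mathbb E\int(G_x-F_x)\,\xi_x .$$

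*Proof.* The probability $\sigma$ depends only on the label. On functions of labels, the inner product and the operator of Section 4.1 become
$$\langle g,h\rangle_F=\sum_{x,y}n_{xy}\iint F_x(a)\,(gh)(x,y,t,a)\,dt\,da,$$
$$\begin{aligned}K_Fg(f)={}&\sum_v\frac{n_{xv}}{\lambda_x}\int_0^ag(x,v,t,b)\,db+\sum_v\frac{n_{vx}}{\lambda_x}\int F_v(b)\,g(v,x,t-bD_v,b)\,db\\&+\sum_v\frac{n_{vy}}{\lambda_y}\int_{r_v(b)>r_x(a)}F_v(b)\,g(v,y,\tau-bD_v,b)\,db .\end{aligned}$$
The three terms count the host's earlier guests, the host's own hosts, and the guest's higher-ranked hosts. Define $\langle\cdot,\cdot\rangle_G$ and $K_G$ by replacing $F$ with $G$.

Applying Fubini's theorem to each of the three terms gives
$$\langle K_Fg,z\rangle_G=\langle g,p\rangle_G+\langle g,\bar p\rangle_F.\tag{7}$$
This identity also holds with $F$ replaced by $G$.

First take $s(f)=s_x(a)$. For $0\le u\le1$, the integral of $G_vs_v$ over $\{b\le a_v^*:r_v(b)>u\}$ is $c(1-u)$. Hence
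$$K_Gs(f)\le\beta_x\int_0^as_x+\alpha_xc+\alpha_yc\big(1-r_x(a)\big).$$
Since $\beta_x\le1-\alpha_x$ and $\alpha_y\le1$, identity (1) gives $s+K_Gs\le1$. By (7) and (5),
$$\langle1,z\rangle_G\ge\langle s+K_Gs,z\rangle_G=\langle s,z+p+\bar p\rangle_G\ge\langle s,w\rangle_G\ge cW(B-\ell D).\tag{8}$$
The last step keeps only the hosts that arrive by time $B-\ell D$.

Next, Lemma 2 applies at every accepted label, including those with $F_x(a)=0$. Together with (7), it gives
$$\langle1,z\rangle_G\le\langle\sigma+K_F\sigma,z\rangle_G=\langle\sigma,z+p\rangle_G+\langle\sigma,\bar p\rangle_F .$$
By (5), $w=z+p+\bar p$ almost everywhere on $\{\sigma>0\}$. The expected reward therefore satisfies
$$\langle\sigma,w\rangle_F\ge\langle1,z\rangle_G-\big(\langle\sigma,z+p\rangle_G-\langle\sigma,z+p\rangle_F\big).$$
Now use (8), (6) and $\mathbb E\hat\sigma=\sigma$. □

**Theorem 1.** *Consider a $\kappa$-instance, and assume that $\kappa\ge1$ or that the instance is one-sided. If $T\ge5(1+\kappa)^2D/\varepsilon^5$, the distribution-free Algorithm 1 satisfies*
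$$\mathrm{ALG}\ge(c_\kappa-3\varepsilon)\,\mathrm{LP}.$$

*Proof.* Let superscripts index the blocks. Projection onto $\mathcal G$ does not increase the distance to $F_x$, so
$$\|G_x^{k+1}-F_x\|_2^2\le\|G_x^k-F_x\|_2^2-2\zeta\int(G_x^k-F_x)\,\xi_x^k+\zeta^2\ell .$$
Summing over $k$ gives, on every sample path,
$$\sum_{k=1}^N\int(G_x^k-F_x)\,\xi_x^k\le\frac1\zeta+\frac{\zeta\ell N}2=\sqrt{2\ell N}.$$
Lemma 5 now yields
$$\mathrm{ALG}\ge\Big(c-\frac{c\ell ND}T-\sqrt{\frac{2\ell}N}\Big)\mathrm{LP}.$$
The square root is at most $\varepsilon$. The middle term is also at most $\varepsilon$, since $c\le1/2$ and $\ell N\le10L^2/\varepsilon^4$. □

**Corollary 1.** *If every sojourn time has variance at most its squared mean, a distribution-free algorithm has competitive ratio at least $\frac{e-1}{2e-1}-O\big((D/T)^{1/5}\big)$, with an absolute implied constant.*

## 5. Hardness Results

The bounds in this section hold even for algorithms that know the distributions. Put $q=1/L$.

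**Theorem 2.** *For every $\kappa\ge0$, there is a one-sided $\kappa$-instance with two types such that $\mathrm{OPT}\le c_\kappa\,\mathrm{LP}$ for every $T$.*

*Proof.* Take the following instance.

- Types $1$ and $2$ arrive at rate $1$, and the only positive weight is $w_{12}=1$.
- Type $1$ stays for time $L$ with probability $q$, and for time $0$ otherwise.
- Type $2$ has sojourn time $0$.

The sojourn time of type $1$ has mean $1$ and variance $\kappa$. Thus $\mathrm{LP}=T$.

Almost surely, the only type-$1$ agents who can be matched are those with sojourn time $L$. They arrive at rate $q$. Match each type-$2$ arrival to the oldest available such agent. This is the earliest-deadline rule, which gives a maximum matching between points and intervals (Glover 1967). Let $M_t$ be its number of matches by time $t$.

Let $X_t$ be the age of the oldest available agent, or $\varnothing$ if there is none. Reveal type-$1$ arrivals only up to the arrival of that agent, or up to time $t$ if there is none. Then $X$ is a Markov process. The age grows at unit speed, and the oldest agent is removed at rate $1$ or on reaching age $L$. After a removal at age $a$, the new age has density $qe^{-q(a-u)}$ on $(0,a)$, with the remaining probability on $\varnothing$.

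Define $h(\varnothing)=0$ and
$$d(a)=(1-c_\kappa)\int_a^Le^{-(1-q)(u-a)}\,du,\qquad g(a)=q\int_0^ad,\qquad h=d+g.$$
Since $g'=q(h-g)$ and $g(0)=0$, the expected value of $h$ after a removal at age $a$ is $g(a)$. A removal therefore lowers $h$ by $d(a)$ in expectation. Also $h'=d-(1-c_\kappa)$.

The process $M_t+h(X_t)$ behaves as follows.

- At an age $a<L$, its drift is $h'(a)+1-d(a)=c_\kappa$.
- A departure at age $L$ causes no expected change, since $d(L)=0$.
- At $\varnothing$, its drift is $qd(0)=(1-c_\kappa)(1-e^{-\kappa})/\kappa=c_\kappa$. At $\kappa=0$ the fraction is read as $1$.

Hence
$$\mathrm{OPT}=\mathbb EM_T=c_\kappa T-\mathbb Eh(X_T).\tag{9}$$
The function $h$ is bounded and nonnegative, which proves the claim. □

The next instance shows that the hypothesis of Theorem 1 cannot simply be dropped.

**Theorem 3.** *For $0<\kappa\le1/2$, we have $\rho_{\rm on}(\kappa)<c_\kappa$.*

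*Proof.* Let $\delta=(1-q)e^{-L}>0$, and let $m$ be large. Take $m$ copies of the previous instance, modified as follows.

- The weight within each copy is $1/m$.
- Each type-$2$ agent stays for time $L/m$ with probability $q$, and for time $0$ otherwise.
- One new type $3$ has rate $1$, sojourn time $0$, and weight $\delta$ to type $2$ of every copy.

This is a $\kappa$-instance. Setting $n_{12}=1-1/m$ and $n_{23}=1/m$ in each copy shows that $W\ge1-1/m+\delta$.

In each copy, form a *reference graph* by joining each type-$2$ agent to the type-$1$ agents present at its arrival. This is the graph of Theorem 2. Call a type-$2$ agent *served* if the oldest-first rule matches it there. Fix an online algorithm. Call a served agent *deferred* if the algorithm does not match it at the instant it arrives. Let $mU$ be the expected number of deferred agents.

*Matches within copies.* Suppose a served agent is followed by an interval of length $L$ with no type-$2$ arrival in its copy. The type-$2$ agents up to this one then share no neighbors with later ones. Oldest-first is optimal on every prefix, so every maximum matching of the reference graph covers this agent. A matching that misses $k$ such agents is at least $k$ below maximum size, because each augmenting path covers only one new type-$2$ agent.

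Given the past, a deferred agent has sojourn time $0$ and is followed by such an interval with probability at least $\delta$. By (9), matches in the reference graphs therefore earn at most $c_\kappa T-\delta U$ in expectation. Any other match within a copy needs a type-$1$ arrival during the stay of a type-$2$ agent. These matches earn at most $T/m$ in expectation.

*Matches with type $3$.* A deferred agent sees at most $1/m$ arrivals of type $3$ in expectation. Deferred agents thus contribute at most $\delta U$. Almost surely, any other partner of type $3$ is unserved.

Let $\pi(t)$ be the probability that a given copy has an unserved agent present at time $t$. By (9),
$$\int_0^T\pi\le\frac{(1-c_\kappa)T+O(1)}m .$$
The inputs of the copies are independent. By concavity, unserved agents contribute at most
$$\delta\int_0^T\big(1-(1-\pi(t))^m\big)\,dt\le\delta T\Big(1-\Big(1-\frac{1-c_\kappa}m\Big)^m\Big)+O(1).$$

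The terms in $U$ cancel. Letting $T\to\infty$ and then $m\to\infty$ gives
$$\rho_{\rm on}(\kappa)\le\frac{c_\kappa+\delta\,(1-e^{c_\kappa-1})}{1+\delta}.$$
For $\kappa\le1/2$ we have $c_\kappa>0.44$, and so $1-e^{c_\kappa-1}<0.43<c_\kappa$. □

Our last example limits what any change of benchmark could achieve. It starts from the abundant-and-rare example of Alijani et al. (2020) and Kessel et al. (2022). Truncating the exponential tail saves enough variance to add a second time scale.

**Theorem 4.** *On $1$-instances, no online algorithm has a competitive ratio above $15/31$ against OPT, even as $T\to\infty$.*

*Proof.* Let $n$ be large, and let $Y$ be the minimum of a unit exponential variable and $\ln10$.

- Type $0$ has rate $1/n$. Its sojourn time $S$ is $n^{-2}$ with probability $1/6$, and $Y$ otherwise.
- Types $1,2,3$ have sojourn time $0$ and rates $n^3,\ n,\ 1/n$.
- Their weights to type $0$ are $1,\ 6/5,\ 6n/5$. All other weights vanish.

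As $n\to\infty$, we have $\mathbb ES\to3/4$ and $\mathbb ES^2\to(9-\ln10)/6<9/8$. So this is a $1$-instance for large $n$.

*Offline reward.* With probability $1-O(1/n)$, a type-$0$ agent has no other type-$0$ arrival within distance $\ln10$. This event is independent of its sojourn time and its possible partners. The offline optimum can give every such agent its best partner.

Given $S=n^{-2}$, the expected best weight tends to $1$. Given $S=Y=u>0$, it tends to $\frac65(1+u)$. Since $\mathbb EY=9/10$, the long-run reward per type-$0$ agent is at least
$$\frac16+\frac56\cdot\frac65\cdot\frac{19}{10}-o(1)=\frac{31}{15}-o(1).$$

*Online reward.* Fix a type-$0$ agent. Let $A$ be the age at which the algorithm would match it if it never left, with $A=\infty$ allowed. Then $A$ is independent of $S$, and the match takes place exactly when $A\le S$.

By optional stopping, the expected reward from type $3$ is at most $\frac65\mathbb E\min(A,S)$. Every other partner is worth at most $6/5$. For $u>n^{-2}$,
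$$\tfrac65\Pr[S\ge u]+\tfrac65\mathbb E\min(u,S)\le e^{-u}+(1-e^{-u})+n^{-2}=1+n^{-2}.$$
When $A\le n^{-2}$, the type-$3$ term is $O(n^{-2})$. The remaining reward is then at most $1$, unless type $2$ arrives by age $n^{-2}$, which has probability at most $1/n$. The expected reward per type-$0$ agent is therefore at most $1+O(1/n)$. □

## 6. Extending the Analysis to Announced Sojourn Times

To show that Theorem 2 gives the exact gap for every $\kappa$, we now let the algorithm know the distributions and see $S_i$ when agent $i$ arrives.

Each agent receives a clock that runs from rank $0$ to rank $1$. Two agents meet when their ranks add up to $1$. An agent that has already had many chances to be matched thus meets one that has had few.

For $D_x>0$, apply Lemma 4 with $G=F_x$ and $\alpha=0$. Let $a(r)$ be the inverse of the rank function, and put
$$A_x(r)=D_xa(r),\qquad Q_x(r)=F_x(a(r)),\qquad b_x(r)=s(a(r))\qquad(0\le r\le1).$$
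For $D_x=0$, put $A_x=0$, $Q_x=1$ and $b_x=1-c$. In both cases, differentiation gives
$$A_x'=\frac{cD_x}{Q_xb_x},\qquad b_x(r)=1-c-c\int_0^r\Big(\frac1{Q_x}-1\Big).\tag{10}$$
We use this version of $A_x'$ at every $r$.

The function $Q_x$ is nonincreasing and bounded away from zero. So $b_x$ is concave. Since $b_x(0)=1-c$ and $b_x(1)>0$,
$$b_x(r)\ge(1-c)(1-r).\tag{11}$$

For an agent $i$ of type $x$, define
$$C_i(r)=t_i+\min\{S_i,A_x(r)\},\qquad I_i(r)=\mathbf 1[S_i\ge A_x(r)].$$
Then $\mathbb EI_i=Q_x$, and $C_i'=A_x'I_i$ almost everywhere.

**Schedule.** A pair $ij$ with distinct departure times is a candidate if the equation $C_i(r)=C_j(1-r)$ has a unique solution $r\in[0,1]$ and the common value is at most $T$. That value is the meeting time. The pair has rank $r$ at $i$ and rank $1-r$ at $j$.

At most one of the two agents departs at the meeting time. Order simultaneous candidates by increasing rank at that agent, using $0$ if there is none.

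Each agent sees its candidates in nondecreasing order of its own rank. Indeed, $C_i$ is nondecreasing, and it takes the same value at two ranks only at the departure time of $i$. Shifting both arrivals shifts the meeting time equally, so each set $\{\tau=t\}$ is null.

**Lemma 6.** *For this schedule, there is a bounded $s\ge0$ with $s+Ks\le1$ almost everywhere and $\langle s,w\rangle\ge cW(T-2\ell D)$.*

*Proof.* Define the bounded nonnegative function
$$k_x(r)=\sum_y\theta_{xy}\lambda_yA_y'(1-r)Q_y(1-r).$$
For an agent $i$ of type $x$, let
$$\Delta_i(r)=c\beta_x\int_0^r\exp\Big(-\int_u^rk_x\Big)\Big(\frac{I_i(u)}{Q_x(u)}-1\Big)\,du .$$
Averaging over $S_i$ gives $\mathbb E\Delta_i(r)=0$. By (10),
$$\Delta_i'=c\beta_x\Big(\frac{I_i}{Q_x}-1\Big)-k_x\Delta_i,\qquad\Delta_i\le1-c-b_x.\tag{12}$$

Consider a candidate $ij$ with types $x,y$ and ranks $r,1-r$. By (11) and (12), each of the two numbers
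$$b_x(r)-\Delta_j(1-r),\qquad b_y(1-r)-\Delta_i(r)$$
is at least $b_x(r)+b_y(1-r)-(1-c)\ge0$. Let $s(ij)$ be their weighted average, with respective weights $A_x'(r)I_i(r)$ and $A_y'(1-r)I_j(1-r)$. If both weights vanish, put $s(ij)=0$. Applying (12) again gives
$$0\le s(ij)\le1-c-\Delta_i(r)-\Delta_j(1-r).\tag{13}$$

We next integrate $\theta s$ over the partners of a fixed agent $i$. For now, ignore the ends of the horizon, which can only increase the integral. For fixed $y$ and $S_j$, the partner at rank $r$ arrives at
$$t_j=C_i(r)-\min\{S_j,A_y(1-r)\}.$$
This is a nondecreasing Lipschitz function of $r$. Its derivative is the sum of the two weights above. Change variables from $t_j$ to $r$ and average over $S_j$. By (10), partners of type $y$ contribute the density
$$\theta_{xy}\lambda_y\Big[cD_x\frac{I_i(r)}{Q_x(r)}+cD_y-A_y'(1-r)Q_y(1-r)\,\Delta_i(r)\Big]\tag{14}$$
per unit of rank.

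By (12), the sum of (14) over $y$ is $c(\alpha_x+\beta_x)+\Delta_i'(r)$. The candidates of $i$ up to rank $r$ therefore contribute at most $cr+\Delta_i(r)$. Adding the corresponding bound for $j$ gives
$$Ks(ij)\le c+\Delta_i(r)+\Delta_j(1-r).$$
Together with (13), this proves $s+Ks\le1$.

If $t_i\in[\ell D,T-\ell D]$, the ends of the horizon remove no candidate of $i$, so (14) is exact. Its average over $S_i$ is $c(n_{xy}+n_{yx})/\lambda_x$. Multiply by $\frac12\lambda_xw_{xy}$, sum over $x$ and $y$, and integrate over $r$ and these $t_i$. This gives the bound on $\langle s,w\rangle$. □

**Theorem 5.** *Let $\kappa\ge0$. Suppose the sojourn distributions are known and each sojourn time is announced on arrival. On every $\kappa$-instance with $T\ge2(1+\kappa)D/\varepsilon^2$, some online algorithm satisfies*
$$\mathrm{ALG}\ge(c_\kappa-2\varepsilon)\,\mathrm{LP}.$$

*Proof.* Let $K^*$ be the operator $K$ with the order reversed. By Fubini's theorem, it is the adjoint of $K$. Lemma 3 gives $z=(w-K^*z)^+$. Run the greedy rule, accepting the candidates with $z>0$. By Lemma 2,
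$$\mathrm{ALG}=\langle\sigma,z+K^*z\rangle=\langle\sigma+K\sigma,z\rangle\ge\langle1,z\rangle .$$
By Lemma 6,
$$\langle1,z\rangle\ge\langle s+Ks,z\rangle=\langle s,z+K^*z\rangle\ge\langle s,w\rangle\ge cW(T-2\ell D).$$
Finally, $2c\ell D/T\le\varepsilon$. □

**Corollary 2.** *For every $\kappa\ge0$, $\rho_{\rm off}(\kappa)=c_\kappa$. For $\kappa=0$ and every $\kappa\ge1$, also $\rho_{\rm on}(\kappa)=c_\kappa$, and distribution-free algorithms approach this value.*

*Proof.* Theorem 2 gives the upper bounds. Theorem 5 gives the offline lower bound, and Theorem 1 gives the online lower bound for $\kappa\ge1$. When $\kappa=0$, every sojourn time equals its mean. The algorithm of Theorem 5 then needs neither announcements nor further distributional information. □

## 7. Conclusions and Future Work

With Poisson arrivals and a long horizon, the worst instance for the mean-based LP is a single queue with a two-point sojourn law. For $\kappa=0$ and $\kappa\ge1$, a distribution-free online algorithm has the same worst-case ratio to this LP as the offline optimum.

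Several questions remain open.

- For $0<\kappa<1$, we have only $c_1\le\rho_{\rm on}(\kappa)\le c_\kappa$, with a strict upper inequality when $\kappa\le1/2$.
- At $\kappa=1$, the competitive ratio against OPT lies between $0.387$ and $0.484$. Raising the lower bound requires a stronger benchmark.
- Lemma 2 uses the Poisson property. We have not proved the guarantees in the discrete-time model of LWY.
- Our algorithms solve integral equations, and we have not given polynomial-time implementations.
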